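\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A short proof that a random geometric graph reveals its dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G_n$ be the graph obtained by sampling $n$ independent points from a density $f$ on $\R^d$ and joining those within distance $r_n$ of each other. Atamanchuk, Devroye and Lugosi proved that $d$ can be estimated consistently from $G_n$ alone if $r_n\to0$, $n^{3/2}r_n^d\to\infty$ and $\int f^5<\infty$. We give a short, self-contained proof, based on two applications of H\"older's inequality and on the symmetry among the sides of a triangle. The proof needs only $\int f^3<\infty$, which those authors suspected would suffice.
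\end{abstract}

\section{Introduction}

When a network arises by linking nearby points of a hidden space, it is natural to ask whether the links determine the dimension of that space. The following model makes the question precise. Take independent points $X_1,\ldots,X_n$ with common density $f$ on $\R^d$. The random geometric graph $G_n$ on $[n]=\{1,\ldots,n\}$ joins distinct vertices $i$ and $j$ if the Euclidean distance $\|X_i-X_j\|$ is at most $r_n$. An estimate of the dimension is a function $\Delta_n$ of the adjacency matrix. It has no access to $f$, to $r_n$ or to the points.

The main result of Atamanchuk, Devroye and Lugosi \cite[Theorem 1]{ADL} is the following statement, with $\int f^5$ in place of $\int f^3$.

\begin{theorem}\label{thm:main}
There is an estimate $\Delta_n$ such that $\PROB\{\Delta_n=d\}\to1$ for every $d\ge1$, every density $f$ on $\R^d$ with $\int f^3<\infty$, and all radii satisfying
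\[
r_n\to0 \qquad\text{and}\qquad n^{3/2}r_n^d\to\infty .
\]
\end{theorem}

Since $f^3\le f+f^5$, Theorem \ref{thm:main} contains their result. They suspected that the third power is enough, but expected this to take a much longer argument.

We keep their estimate, a ratio of two counts of triples, and like them we use the second moment method. Each of the three steps becomes simpler.

\begin{itemize}
\item \emph{The variance.} In \cite{ADL}, two overlapping triples are treated as a graph on up to five vertices, whose probability is bounded using the Hardy--Littlewood maximal inequality. This is the source of $\int f^5$. We condition on one triple and charge each further point the largest mass of a ball of radius $2r_n$. H\"older's inequality shows that this crude bound suffices in the whole range $n^{3/2}r_n^d\to\infty$.

\item \emph{The mean.} The Lebesgue density theorem, the coupling with uniform points and the domination by a maximal function are replaced by one observation: the pair $(X_1-X_3,X_2-X_3)$ has a density that is continuous at the origin.

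\item \emph{The limit determines $d$.} Sorting the sides of a triangle identifies the limit of the ratio as three times the relative volume of one spherical cap. No beta or gamma function identities are needed.
\end{itemize}

Beyond H\"older's inequality, the only analytic fact we quote is the continuity of translation \cite[Proposition 8.5]{Fol}: if $f\in L^3(\R^d)$ and $f_u(x)=f(x+u)$, then $\|f_u-f\|_3\to0$ as $u\to0$.

Section \ref{sec:geo} states the geometric lemma, and Section \ref{sec:est} uses it to define the estimate. Section \ref{sec:gen} proves Theorem \ref{thm:main}, and closes with an example showing that the exponent $3$ cannot be lowered for this estimate. The lemma is proved in the Appendix.

\subsection*{Related literature}

Dall and Christensen \cite{DC} computed the clustering coefficient of a random geometric graph, the constant $w_d$ below, by integrating the overlap of two balls. Our formula \eqref{eq:cap} is equivalent to their equation (21) and to \cite[Lemma 3]{ADL}, so only its derivation differs. The device of scaling a random triangle by its longest side goes back at least to Dodgson \cite[Problem 58]{Dod}.

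Bet, Bogerd, Castro and van der Hofstad \cite{BBCH} used the clustering coefficient to estimate the dimension for uniform points on the torus.

Penrose \cite[Chapter 3]{Pen} develops the limit theory of subgraph counts for bounded densities, and Theorem \ref{thm:count} below is a weak law of that kind. Bounding a variance by conditioning on one copy of a subgraph is standard, see Alon and Spencer \cite[Section 4.3]{AS}. Hayashi, Nomoto and Suzuki \cite{HNS} obtain finer expansions of path and triangle counts for smooth densities on manifolds.

\section{A geometric lemma}\label{sec:geo}

Write $B$ for the closed unit ball of $\R^d$ and $\lambda$ for Lebesgue measure in any dimension. Put
\[
T=\{(x,y)\in B\times B:\ \|x-y\|\le1\},
\qquad
w_d=\frac{\lambda(T)}{\lambda(B\times B)} .
\]
Thus $w_d$ is the probability that two independent uniform points of $B$ are within distance one. We need just one property of these numbers.

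\begin{lemma}\label{lem:geo}
The sequence $w_1,w_2,\ldots$ is strictly decreasing.
\end{lemma}

\section{The estimate}\label{sec:est}

Let $(\xi_{ij})$ be the adjacency matrix of $G_n$. With the convention $0/0=0$, set
\[
W=\frac{\sum_{i<j<k}\xi_{ki}\xi_{kj}\xi_{ij}}{\sum_{i<j<k}\xi_{ki}\xi_{kj}} .
\]
This is the statistic called $W_2$ in \cite{ADL}. Let $\Delta_n$ be the smallest $m\in[n]$ that minimizes $|W-w_m|$. By Lemma \ref{lem:geo}, $w_d$ is at positive distance from $\{w_m:m\ne d\}$. Theorem \ref{thm:main} therefore follows once we show that $W\to w_d$ in probability.

The numerator and the denominator can be handled together. Given a Borel set $A\subseteq B\times B$ and a triple $s=\{i<j<k\}\subseteq[n]$, let $I_s$ be the indicator of the event
\[
(X_i-X_k,\;X_j-X_k)\in r_nA ,
\]
and let $N(A)=\sum_s I_s$. Then $W=N(T)/N(B\times B)$.

\section{Analysis for general densities}\label{sec:gen}

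Applied to $A=T$ and to $A=B\times B$, the next theorem gives $W\to w_d$ in probability, because the positive factor $\int f^3$ cancels. It thus implies Theorem \ref{thm:main}.

\begin{theorem}\label{thm:count}
Suppose that $\int f^3<\infty$, $r_n\to0$ and $n^{3/2}r_n^d\to\infty$. For every Borel set $A\subseteq B\times B$,
\[
\frac{N(A)}{\binom n3 r_n^{2d}}\to\lambda(A)\int f^3
\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
We start with the mean. The pair $(X_i-X_k,X_j-X_k)$ has density
\[
g(u,v)=\int f(x)f(x+u)f(x+v)\,dx .
\]
Since $f_uf_v-f^2=(f_u-f)f_v+f(f_v-f)$, H\"older's inequality gives
\[
\Big|g(u,v)-\int f^3\Big|\le\|f\|_3^2\,\big(\|f_u-f\|_3+\|f_v-f\|_3\big),
\]
which tends to zero as $(u,v)\to(0,0)$. As $A$ is bounded and $r_n\to0$,
\begin{equation}\label{eq:mean}
\EXP N(A)=\binom n3\int_{r_nA}g
=\binom n3 r_n^{2d}\Big(\lambda(A)\int f^3+o(1)\Big).
\end{equation}

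For the variance, put $t_n=nr_n^{2d/3}$. By assumption $t_n\to\infty$, and the normalizing factor $\binom n3r_n^{2d}$ is asymptotic to $t_n^3/6$. Let $q$ be the supremum of $\int_Df$ over all balls $D$ of radius $2r_n$. By H\"older's inequality again,
\[
nq\le n\,\|f\|_3\,\lambda(2r_nB)^{2/3}=O(t_n).
\]
Suppose that the triples $s$ and $s'$ share an index $a$, and let $m=|s'\setminus s|\in\{0,1,2\}$. If $I_{s'}=1$, then the $m$ points indexed by $s'\setminus s$ all lie within distance $2r_n$ of $X_a$. Conditioning on the points indexed by $s$, we get
\[
\EXP\{I_sI_{s'}\}\le q^m\,\EXP I_s .
\]
Given $s$ and $m$, there are at most $3n^m$ such triples $s'$. Disjoint triples have independent indicators, so
\begin{equation}\label{eq:var}
\Var\,N(A)\le\sum_{s\cap s'\ne\emptyset}\EXP\{I_sI_{s'}\}
\le3\big(1+nq+(nq)^2\big)\,\EXP N(A).
\end{equation}
By \eqref{eq:mean}, the right-hand side is $O(t_n^5)$. Hence the ratio in the theorem has variance $O(1/t_n)$, while its mean tends to $\lambda(A)\int f^3$. Chebyshev's inequality completes the proof.
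\end{proof}

\subsubsection*{On the exponent $3$.}

The following example is not needed for Theorem \ref{thm:main}. It shows that $\Delta_n$ can fail even if $\int f^p<\infty$ for all $1\le p<3$. This confirms the conjecture in \cite{ADL} that this estimate is not consistent for all densities.

Fix $d\ge2$. Take balls $D_1,D_2,\ldots$ at mutual distances greater than one, with diameters $\rho_k$ given by $\rho_k^d=8^{-k^2}$. Let $f$ spread mass $m_k=c\,k!\,4^{-k^2}$ uniformly over $D_k$, where $c$ makes the total mass one. Then $\int f^p$ is a constant multiple of $\sum_k(k!)^p\,2^{(p-3)k^2}$, which is finite for $1\le p<3$.

First hold the radius fixed at $\rho_k$. Three given vertices form a triangle with probability at least $m_k^3$. They can form an induced path only inside a ball $D_j$ with $j<k$, so
\[
\PROB\{\xi_{31}=\xi_{32}=1,\ \xi_{12}=0\}
\le\sum_{j<k}m_j^3\Big(\frac{2\rho_k}{\rho_j}\Big)^{2d}
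=4^dm_k^3\sum_{j<k}\Big(\frac{j!}{k!}\Big)^3
\le\frac{4^dm_k^3}{k^2}.
\]
Inequality \eqref{eq:var} holds for every density, and $q\le1$, so both counts in $W$ have variance $O(n^5)$. Their means are of order $n^3$. Hence, as $n\to\infty$, $W$ converges in probability to a constant in $[1-4^d/k^2,\,1]$.

Now take $r_n=\rho_{k(n)}$, with $k(n)\to\infty$ so slowly that $n^{3/2}r_n^d\to\infty$ and $W\to1$ in probability. By Lemma \ref{lem:geo}, $\PROB\{\Delta_n=1\}\to1$, although $d\ge2$.

\appendix
\section*{Appendix: proof of Lemma \ref{lem:geo}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The set $T$ consists of the pairs $(x,y)$ for which the three lengths $\|x\|$, $\|y\|$, $\|x-y\|$ are at most one. The map $(x,y)\mapsto(y,x)$ exchanges the first two lengths, and $(x,y)\mapsto(x,x-y)$ exchanges the last two. Both maps preserve volume, and ties have volume zero. So each of the six orderings of the lengths occupies one sixth of $T$. For $X$ and $Y$ independent and uniform in $B$, this gives
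\[
w_d=6\,\PROB\big\{\|X-Y\|\le\|Y\|\le\|X\|\big\}
=3\,\PROB\big\{\|X-Y\|\le\|Y\|\ \big|\ \|Y\|\le\|X\|\big\}.
\]
Given $X$ and the event $\|Y\|\le\|X\|$, the point $Z=Y/\|X\|$ is uniform in $B$. The inequality $\|X-Y\|\le\|Y\|$ says that the coordinate of $Z$ in the direction of $X$ is at least $1/2$. A coordinate of a uniform point of $B$ has density proportional to $(1-z^2)^{(d-1)/2}$ on $[-1,1]$. Therefore
\begin{equation}\label{eq:cap}
w_d=\frac32\cdot\frac{\int_{1/2}^1h^{d-1}}{\int_0^{1/2}h^{d-1}+\int_{1/2}^1h^{d-1}},
\qquad\text{where}\quad h(z)=\sqrt{\tfrac43(1-z^2)} .
\end{equation}
We have $h>1$ on $(0,1/2)$ and $0<h<1$ on $(1/2,1)$. As $d$ grows, $\int_0^{1/2}h^{d-1}$ strictly increases and $\int_{1/2}^1h^{d-1}$ strictly decreases. Hence $w_d$ strictly decreases. \qed

\end{document}
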